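# Limits to Estimation of Rational Inattention–Additive Random Utility Models with Small Payoff Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives sharp minimax rates for the parametric rational inattention–additive random utility models of Zhu (2026). We take beliefs to be correct, the taste density to be known and smooth, and the uncertain payoff to be a nondegenerate linear index of observed, light-tailed attributes. The coefficients of this index range over a small fixed neighborhood of zero. For any number of alternatives, no estimator of them converges uniformly faster than $N^{-1/6}$ when the information cost is known, or $N^{-1/8}$ when it is unknown. Maximum likelihood attains the first bound, and it attains the second under logit tastes and a covariate support condition. For binary choice with one uncertain attribute, an analytic taste density and the same support condition, the rate with unknown cost is exactly one of $N^{-1/8}$, $N^{-1/10}$ and $N^{-1/14}$, and we determine which. In the binary model with known cost, the coverage of nominal 95 percent Wald intervals tends to 48.6 percent along coefficient sequences that approach zero sufficiently fast.

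## 1 Introduction

Rational inattention–additive random utility models (RI–ARUMs) are meant to separate how much a decision maker (DM) values an attribute from how much attention she pays to it. Zhu (2026, Proposition 4.1) shows that, under regularity conditions, their maximum likelihood estimator (MLE) is root-$N$ consistent and asymptotically normal. That result holds at a fixed parameter value and treats the information cost $\lambda$ as known. In a calibrated experiment, the same paper finds that a perfect-information logit fits about as well as the true model while halving the coefficients on uncertain travel time. This finding raises the question of how much information choices contain about such coefficients.

We answer the question for the specification of that experiment, in which beliefs are correct and the uncertain payoff has no latent component. Let $b$ collect the coefficients on the uncertain attributes. When $b$ is small, only a fraction of order $|b|^2$ of DMs are close enough to indifference to acquire information, and each of them responds by an amount of order $|b|$. The conditional choice probabilities (CCPs) therefore move by order $|b|^3$. The leading term depends on $(b,\lambda)$ only through $b/\lambda^{2/3}$, so preferences must be separated from information costs by terms of still higher order.

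We find the first term that separates them and prove matching lower and upper bounds. Table 1 gives the minimax rates on a small fixed neighborhood of $b=0$. The lower bounds apply to every estimator, including simulated estimators with any number of draws. The exact MLE attains them.

**Table 1. Minimax rates for $b$**

| Information cost | Model | Rate |
|---|---|---|
| Known | Any number of alternatives | $N^{-1/6}$ |
| Unknown | Gumbel tastes, any number of alternatives | $N^{-1/8}$ |
| Unknown | Binary, analytic non-Gaussian taste density | $N^{-1/8}$ |
| Unknown | Binary, Gaussian tastes, nonexceptional prior | $N^{-1/10}$ |
| Unknown | Binary, Gaussian tastes, exceptional prior | $N^{-1/14}$ |

*Notes:* All rows use Assumptions 2.1 and 2.2, and rows with unknown cost also use Assumption 4.2. The binary rows have one uncertain attribute. The exceptional priors are all two-point priors and certain three-point priors (Section 4.2).

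The bounds do not depend on including the degenerate point $b=0$. If the rate in Table 1 is $N^{-1/(2m)}$ and $|b|$ is known to lie in $[t/2,t]$, estimating $b$ to a small fixed relative accuracy takes a sample of order $t^{-2m}$. The affine-independence condition of Zhu (2026) holds throughout this set.

We also draw two consequences, both valid for binary choice with one uncertain attribute. Wald intervals can cover less than half of the time. There is also a range of coefficients for which the data reject the no-information model, yet no test distinguishes rational inattention from a perfect-information model whose coefficient is a vanishing fraction of the true one.

The closest work on these models concerns identification and consistency. Kristensen and Zhu (2026) introduce RI–ARUMs, characterize the known payoffs at which all alternatives are considered, and show that integrated CCPs are the gradient of the DM's surplus. Wang (2026) represents binary inattentive choice by a random switch point built from a logistic variable and uses its moments for identification. We use the gradient identity and a version of the switch point that conditions on the state. That attention rises with the stakes is familiar from, for example, Gabaix (2014) and Brown and Jeon (2024). We are not aware of earlier minimax bounds for RI–ARUMs.

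Our statistical arguments draw on the literature on singular information. Rotnitzky et al. (2000) obtain pointwise rates in smooth identified models whose information matrix has rank deficiency one. Hallin and Ley (2014) classify the singularities of univariate skew-symmetric families, where Gaussian kernels are also exceptional and the worst rate is $N^{-1/8}$. We borrow the technique of successive reparametrization from these papers. Their results do not give ours, because $\lambda$ is unidentified at $b=0$, as in Andrews and Cheng (2012), and because uniform bounds require comparing two moving parameter values, as in Heinrich and Kahn (2018).

Section 2 sets out the model, and Section 3 expands its CCPs. Section 4 derives the minimax rates. Section 5 studies Wald inference and model comparison, and Section 6 concludes. Proofs are in the appendices.

## 2 The Parametric RI–ARUM

The choice set is $\mathcal J=\{0,\ldots,J\}$. Vectors of payoffs list the inside alternatives, and any payoff or covariate row with index $0$ is zero. The known and uncertain payoffs are
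$$
V_0=Xa+\varepsilon_0,\qquad V_1=Zb .
$$
Row $j$ of $X$ contains the alternative dummies and the known covariates. Row $Z_j$ of $Z$ contains the uncertain attributes. In the notation of Zhu (2026), $a=(c',\alpha',\beta')'$ and $b=(\gamma',\delta')'$. As in Section 7 of that paper, there is no latent shock $\varepsilon_1$, and the DM's prior is the population distribution of $Z$.

Given $V_0=v$, put $r_j(z):=\exp((v_j+z_jb)/\lambda)$. By Matějka and McKay (2015), the integrated CCP vector $p(v)$ maximizes
$$
Q(p;v):=\lambda\,\mathbb E\ln\sum_{j\in\mathcal J}p_jr_j(Z)
$$
over probability vectors on $\mathcal J$. In state $z$, alternative $j$ is chosen with probability
$$
P_j(v,z)=\frac{p_j(v)r_j(z)}{\sum_{l}p_l(v)r_l(z)} .
$$
The maximizers are characterized by the Karush–Kuhn–Tucker (KKT) conditions (Caplin et al., 2019)
$$
\mathbb E\left[\frac{r_j(Z)}{\sum_l p_lr_l(Z)}\right]\le 1,\quad\text{with equality if }p_j>0. \tag{2.1}
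$$
In particular, $p_j(v)=\mathbb E P_j(v,Z)$.

The Econometrician observes $N$ independent copies of $(Y,X,Z)$, where $Y$ is the chosen alternative. With $\theta:=(a,b,\lambda)$, the CCPs are $\Phi_j(x,z;\theta):=\mathbb E P_j(xa+\varepsilon_0,z)$, and $\Phi$ denotes the vector of inside CCPs.

**Assumption 2.1.**

(i) $X$, $Z$ and $\varepsilon_0$ are mutually independent, and the distributions of $Z$ and $\varepsilon_0$ are known.

(ii) $X$ is bounded, and $\mathbb E[X'X]$ is positive definite.

(iii) $\mathbb EZ=0$, $\mathbb E[Z'Z]$ is positive definite, and $\mathbb Ee^{s|Z|}<\infty$ for every $s$.

(iv) $\varepsilon_0$ has a positive, infinitely differentiable density $f$. The density and all its derivatives decay faster than any power.

Part (iv) covers Gaussian tastes and differences of independent Gumbel tastes. The positive-definiteness conditions are the rank conditions of Zhu (2026).

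**Assumption 2.2.** The vector $a$ lies in a compact set $\mathcal A$ with nonempty interior. The vector $b$ lies in a closed cone $\mathcal B\neq\{0\}$, and $\operatorname{Var}(Zb)$ is nonsingular for every nonzero $b\in\mathcal B$. The cost $\lambda$ lies in a set $\Lambda\subset(0,\infty)$, which is either a point (*known cost*) or a nondegenerate compact interval (*unknown cost*).

For the travel-time shocks in the calibrated experiment, one may take $\mathcal B=\{|\delta|\le2|\gamma|\}$, which contains the calibrated direction $\delta=-\gamma$.

We fix a sufficiently small $\bar t\in(0,1]$ and define
$$
\Theta:=\mathcal A\times\{b\in\mathcal B:|b|\le\bar t\}\times\Lambda,\qquad
\Theta_t:=\{\theta\in\Theta:t/2\le|b|\le t\}.
$$
The radius $\bar t$ and the positive constants $c,C$ depend only on the distributions and sets in the assumptions. The constants may change from line to line. We write $\asymp$ for equality up to such constants, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm over $(X,Z)$.

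For two points $\theta,\tilde\theta$, the symbol $\Delta$ denotes a difference, such as $\Delta b=b-\tilde b$. In deterministic bounds we label the points so that $t:=|b|\ge|\tilde b|$.

The CCPs are well defined on $\Theta$. For $b\ne0$, the variable $\lambda(e^{Z_jb/\lambda}-1)/|b|$ differs from $Z_jb/|b|$ by $O(|b|)$ in $L^2$. The Gram matrix of $(1,Zb/|b|)$ is uniformly nonsingular, so the functions $r_j$ are linearly independent when $\bar t$ is small. Hence Assumption 2.1 of Zhu (2026) holds and $p(v)$ is unique. For $b=0$, it is unique for almost every $v$.

## 3 Choice Probabilities

This section expands the CCPs around the no-information model. Let $\Phi^0(u)$ be the inside choice probabilities of a DM who maximizes $v=u+\varepsilon_0$. Let $q_{jk}(u)=q_{kj}(u)>0$ be the density at zero of $v_j-v_k$ on the event that $j$ and $k$ are the two best alternatives. The Jacobian $H:=\nabla\Phi^0$ has the standard random-utility form
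$$
(H(u)g)_j=\sum_{k\ne j}q_{jk}(u)(g_j-g_k),\qquad g_0=0, \tag{3.1}
$$
and is therefore positive definite. With Gumbel tastes, $q_{jk}=\Phi^0_j\Phi^0_k$. Here and below, sums over alternatives include the outside alternative.

Put $D_{jk}(b):=\operatorname{Var}(Z_jb-Z_kb)$ and define
$$
A_{3,j}(u,z;b):=\frac16\sum_{k\ne j}q_{jk}(u)D_{jk}(b)\,(z_j-z_k)b,
\qquad
A_4(u;b):=\frac1{24}\nabla_u\sum_{j<k}q_{jk}(u)D_{jk}(b)^2 .
$$
These vectors are homogeneous in $b$ of degrees three and four.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, for $u=xa$ in any fixed ball,*
$$
\Phi(x,z;\theta)=\Phi^0(u)+\frac{A_3(u,z;b)}{\lambda^2}+\frac{A_4(u;b)}{\lambda^2}+R(u,z;b,\lambda), \tag{3.2}
$$
*where $R=0$ at $b=0$ and*
$$
|R(u,z;b,\lambda)-R(u,z;\tilde b,\tilde\lambda)|\le Ce^{C|z|}\big(t^4|\Delta b|+t^5|\Delta\lambda|\big). \tag{3.3}
$$
*Moreover, $\Phi-\Phi^0$ and its gradient in $u$ are bounded by $C|b|^2$, uniformly in $z$.*

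The last statement implies that all CCPs, including the outside CCP, are bounded away from zero on $\Theta$.

We first use the KKT conditions to show that the DM considers only alternatives within $O(|b|^2)$ of the best known payoff. Near a tie between two alternatives, the problem has an exact switch-point solution, which we expand.

Ties among three alternatives have probability of order $|b|^4$, the same order as $A_4$, and need more care. We split the CCP into its prior mean and its state-dependent part. The mean is the gradient of expected surplus, to which triple ties contribute $O(|b|^6)$. Their contribution to the state-dependent part is $O(|b|^5)$. Appendix A gives the details.

## 4 Minimax Theory

For $\Theta'\subseteq\Theta$, define the minimax error
$$
\mathcal R_N(\Theta'):=\inf\Big\{r>0:\ \sup_{\theta\in\Theta'}\Pr\nolimits_\theta(|\hat b-b|>r)\le\tfrac14\ \text{ for some estimator }\hat b\Big\}.
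$$
Estimators may be randomized. We say that the model has *order $m$* if two properties hold. First, for all $N\ge1$ and $0<t\le\bar t$,
$$
\mathcal R_N(\Theta_t)\asymp\min\{t,\ N^{-1/2}t^{1-m}\},\qquad \mathcal R_N(\Theta)\asymp N^{-1/(2m)}. \tag{4.1}
$$
Second, the exact MLE over $\Theta$ satisfies, for all $K\ge1$,
$$
\sup_{\theta\in\Theta}\Pr\nolimits_\theta\Big(|\hat b_N-b|>K\min\{N^{-1/(2m)},\ N^{-1/2}|b|^{1-m}\}\Big)\le C/K. \tag{4.2}
$$

### 4.1 Known and unknown information cost

Set $\nu:=\lambda^{2/3}$ and $\kappa:=b/\nu$. The two middle terms of (3.2) become $A_3(u,z;\kappa)+\nu A_4(u;\kappa)$. The cubic term reveals $\kappa$. The quartic term reveals $\nu$, unless a change in $a$ can imitate it. The next assumption excludes this possibility.

**Assumption 4.1.** There are no $a\in\mathcal A$, unit vector $\omega\in\mathcal B$ and vector $g$ such that $A_4(Xa;\omega)=H(Xa)Xg$ almost surely.

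**Lemma 4.1.** *Let $\rho:=|\Delta a|+t^2|\Delta\kappa|+t^4|\Delta\nu|$. Under Assumptions 2.1 and 2.2, $|\Delta\Phi|\le Ce^{C|z|}\rho$ on $\Theta$. If the cost is known or Assumption 4.1 holds, then also $\|\Delta\Phi\|\ge c\rho$.*

The first inequality supplies pairs of parameters that the data cannot distinguish. The second bounds the curvature of the expected log likelihood from below. Together they give the following result.

**Proposition 4.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) If the cost is known, the model has order $3$.*

*(ii) If the cost is unknown, the lower bounds in (4.1) hold with $m=4$. Under Assumption 4.1, the model has order $4$.*

*(iii) If the cost is unknown and Assumption 4.1 fails at an interior point of $\mathcal A$, the lower bounds in (4.1) hold with $m=5$.*

### 4.2 Gumbel and Gaussian tastes

We next determine the order from primitives, using one continuous alternative-specific covariate, such as price.

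**Assumption 4.2.** One column of $X$ has a coefficient that is nonzero throughout $\mathcal A$. The support of $X$ contains a set on which this column ranges over an open ball in $\mathbb R^J$ and the other columns are fixed.

For scalar $Z$, call the prior *exceptional* if its support has two points, or has three points whose sum is $3\,\mathbb EZ^3/\mathbb EZ^2$.

**Proposition 4.2.** *Suppose Assumptions 2.1, 2.2 and 4.2 hold and the cost is unknown.*

*(i) With independent standard Gumbel tastes, the model has order $4$ for every $J$.*

*(ii) Let $J=1$, let $Z$ be scalar, and let $f$ be real analytic. The model has order*
$$
m=\begin{cases}4&\text{if $f$ is not Gaussian,}\\ 5&\text{if $f$ is Gaussian and the prior is not exceptional,}\\ 7&\text{if $f$ is Gaussian and the prior is exceptional.}\end{cases}
$$

In binary choice, inattention adds a small random threshold to the taste shock, and the quartic term reflects the variance of this threshold. Gaussian tastes absorb that variance into the scale of $a$. The fifth-order term is a cubic polynomial in $z$, which is affine on the support of $Z$ exactly when the prior is exceptional. The sixth-order term does not involve $\nu$ once $\kappa$ is fixed, so order $6$ never occurs. At seventh order, the skewness of the threshold reveals the cost under every prior. Appendix B proves the results of this section.

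## 5 Inference and Model Comparison

### 5.1 Wald intervals

Zhu (2026) reports intervals of the form $\hat b_N\pm1.96\,\widehat{\mathrm{SE}}$, with the standard error computed from the inverse observed information. We consider this interval for the exact likelihood.

**Proposition 5.1.** *Suppose Assumptions 2.1 and 2.2 hold with $J=1$, scalar $Z$, $\mathcal B=\mathbb R$ and known cost. Let the true coefficients be $(a,b_N)$, where $a$ is interior to $\mathcal A$ and $b_N=o(N^{-1/6})$. Then*
$$
\frac{\hat b_N-b_N}{\widehat{\mathrm{SE}}}\xrightarrow{d}\mathcal N(0,9).
$$
*The coverage of the nominal 95 percent interval therefore tends to $\Pr(|\mathcal N(0,1)|\le1.96/3)\approx0.486$.*

The sequence $b_N$ may be nonzero for every $N$. Excluding $b=0$ from the possible true values therefore does not restore uniform coverage.

### 5.2 No- and perfect-information benchmarks

The no-information (NI) model has CCPs $\Phi^0(xa)$. The perfect-information (PI) model with coefficient $b^{\mathrm{PI}}$ has CCPs $\Phi^0(xa+zb^{\mathrm{PI}})$.

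**Proposition 5.2.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\omega\in\mathcal B$ be a unit vector with $D_{jk}(\omega)=D$ for all $j\ne k$, which is automatic when $J=1$. Fix $(a,\lambda)$, and let $b_N=t_N\omega$ with $Nt_N^6\to\infty$ and $Nt_N^8\to0$.*

*(i) Some test of NI against the RI–ARUM at $(a,b_N,\lambda)$ has both error probabilities tending to zero.*

*(ii) The total variation distance between samples of size $N$ from this RI–ARUM and from the PI model with*
$$
b_N^{\mathrm{PI}}=\frac{Dt_N^2}{6\lambda^2}\,b_N
$$
*tends to zero, although $|b_N^{\mathrm{PI}}|/|b_N|\to0$.*

This is the qualitative pattern in the calibrated experiment of Zhu (2026): NI fits poorly, while PI fits well with attenuated coefficients. Our expansion should not be used to approximate the numbers in that experiment. There, $D_{jk}(b)/\lambda^2$ ranges from about 8 to 14 and is not small.

## 6 Conclusion

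This paper determines how accurately small coefficients on uncertain attributes can be estimated in a correct-belief RI–ARUM without a latent payoff shock. Root-$N$ consistency cannot be made uniform over these coefficients, and estimating the information cost lowers the best rate further. In every case in Table 1, no estimator improves on the rate of maximum likelihood.

The lower bounds extend to any larger parameter space, whereas the upper bounds are proved only for $|b|\le\bar t$. The lower bounds of Proposition 4.1 also cover a latent payoff shock of unknown scale. One treats the standardized shock as an extra column of $Z$, provided the assumptions hold for the enlarged matrix, and notes that hiding a column cannot help the Econometrician. A latent shock with a fixed nondegenerate distribution, as in the Monte Carlo design of Zhu (2026), sustains attention at $b=0$ and is not covered by our results.

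## Appendix A. Proofs for Section 3

This appendix proves Proposition 3.1. Write $b=s\omega$, with $s$ real and $|\omega|\le1$. The symbol $O^*(s^n)$ denotes $s^n$ times a smooth function of the parameters and $u$, each of whose derivatives, including the function itself, is bounded by some $Ce^{C|z|}$.

Such a term with $n\ge5$ satisfies (3.3). To see this, take $s=|b|$ and $\omega=b/|b|$, and note that $|\Delta s|\le|\Delta b|$ and $|\Delta\omega|\le2|\Delta b|/t$. If $\tilde b=0$, take $\tilde\omega=\omega$.

### A.1 The set of considered alternatives

Let $K_0:=\max_{k,l}\mathbb Ee^{(Z_k-Z_l)b/\lambda}$. Since $\mathbb EZ=0$, we have $K_0\le1+C|b|^2$. Define probability weights $w_l\propto p_le^{v_l/\lambda}$, and put $\bar r:=\sum_lw_le^{Z_lb/\lambda}$. If $p_k>0$, then (2.1) gives, for every $j$,
$$
e^{v_j/\lambda}\,\mathbb E\big[e^{Z_jb/\lambda}/\bar r\big]\le e^{v_k/\lambda}\,\mathbb E\big[e^{Z_kb/\lambda}/\bar r\big].
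$$
By Jensen's inequality, the left expectation is at least $1/\mathbb E[\bar re^{-Z_jb/\lambda}]\ge1/K_0$. The right expectation is at most $K_0$, because $1/\bar r\le\sum_lw_le^{-Z_lb/\lambda}$. Thus $v_j-v_k\le2\lambda\ln K_0$. It follows that there is a constant $C_0$ such that, whenever $|b|\le t$,
$$
p_k(v)>0\quad\Longrightarrow\quad v_k\ge\max_jv_j-h,\qquad h:=C_0t^2. \tag{A.1}
$$
The same argument applies to every submenu.

For $n=2,3$, let $\mathcal N_n$ be the set of $v$ at which at least $n$ alternatives are within $2h$ of the best. It is covered by finitely many sets, on each of which $n-1$ linearly independent payoff differences are at most $2h$ in absolute value. Assumption 2.1(iv) therefore gives
$$
\int_{\mathcal N_n}(f+|\nabla f|)(v-u)\,dv\le Ct^{2(n-1)}. \tag{A.2}
$$
The function $P_j(v,z)-\mathbf 1\{v_j=\max_kv_k\}$ is bounded by one and vanishes outside $\mathcal N_2$. Integrating it against $f(v-u)$ and $\nabla_uf(v-u)$ proves the last statement of the proposition.

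### A.2 Two alternatives

Consider the submenu $\{j,k\}$ with $b\neq0$. Put $y:=v_j-v_k$, $\eta:=s/\lambda$, $\xi:=(Z_j-Z_k)\omega$ and $\mu_n:=\mathbb E\xi^n$. Let $\zeta:=(z_j-z_k)\omega$ be the realized value of $\xi$. For $w\in[0,1]$, define
$$
\Gamma(w,\eta):=\ln\mathbb E\frac1{1-w+we^{\eta\xi}}-\ln\mathbb E\frac{e^{\eta\xi}}{1-w+we^{\eta\xi}} .
$$
By Assumption 2.1(iii), this function is smooth in $(w,\eta,\omega)$, including at $w=0$ and $w=1$.

It is also strictly increasing in $w$. With $d:=1-w+we^{\eta\xi}$, the derivative $\partial_w\Gamma$ is a positive multiple of the covariance of $e^{\eta\xi}$ and $(e^{\eta\xi}-1)/d$ under the prior tilted by $1/d$. The second variable is a strictly increasing function of the first, which is nondegenerate.

Let $w$ be the weight $w_j$ of Section A.1. The ratio of the two expectations in (2.1) is $\exp(y/\lambda-\Gamma(w,\eta))$. Hence $w=0$ if $y\le\lambda\Gamma(0,\eta)$, $w=1$ if $y\ge\lambda\Gamma(1,\eta)$, and otherwise $y=\lambda\Gamma(w,\eta)$.

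The probability of choosing $j$ is $P_j^{jk}=we^{\eta\zeta}/(1-w+we^{\eta\zeta})$. Let $\sigma$ be the logistic distribution function, and let $L\sim\sigma$ be independent of everything else. Then $P_j^{jk}=\Pr(\sigma(L-\eta\zeta)<w)$. In all three cases,
$$
P^{jk}_j=\Pr(T<y\mid z),\qquad T:=\lambda\Gamma\big(\sigma(L-\eta\zeta),\eta\big). \tag{A.3}
$$

To expand $T$, use the identity $\Gamma(\sigma(x),\eta)=x-\sigma^{-1}(\mathbb E\sigma(x+\eta\xi))$. Since $\sigma''/\sigma'=1-2\sigma$ and $\sigma'''/\sigma'=1-6\sigma(1-\sigma)$, Taylor's theorem gives
$$
\Gamma(w,\eta)=\eta^2\mu_2\big(w-\tfrac12\big)+\eta^3\mu_3\big(w(1-w)-\tfrac16\big)+O^*(\eta^4). \tag{A.4}
$$
The variable $U:=\sigma(L)$ is uniform on $(0,1)$. Uniformly in $U$,
$$
T=\lambda\eta^2\Big\{\mu_2\big(U-\tfrac12\big)+\eta\big[(\mu_3-\mu_2\zeta)U(1-U)-\tfrac16\mu_3\big]+O^*(\eta^2)\Big\}. \tag{A.5}
$$

The definition of $\Gamma$ gives $\Gamma(1-w,-\eta)=-\Gamma(w,\eta)$. Replacing $(L,\eta)$ by $(-L,-\eta)$ therefore replaces $T$ by $-T$. Thus the odd conditional moments of $T$ are odd in $\eta$, and the even ones are even. Combining this parity with (A.5) and $\mathbb E[U(1-U)]=1/6$ yields
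$$
\mathbb E[T\mid z]=-\frac{D_{jk}(b)(z_j-z_k)b}{6\lambda^2}+O^*(s^5),\qquad
\mathbb E[T^2\mid z]=\frac{D_{jk}(b)^2}{12\lambda^2}+O^*(s^6). \tag{A.6}
$$

### A.3 Pairwise contributions

Let $M(v):=\max_pQ(p;v)$ and $G(v):=M(v)-\max_jv_j$. Since the maximizer is unique, the envelope theorem gives $\partial M/\partial v_j=\mathbb EP_j(v,Z)=p_j(v)$. Consequently,
$$
\Phi_j-\Phi_j^0=\partial_{u_j}\!\int G(v)f(v-u)\,dv+\int(P_j-p_j)f(v-u)\,dv. \tag{A.7}
$$
Superscripts $jk$ denote the corresponding objects for the submenu $\{j,k\}$. Let $\chi_{jk}(v)$ indicate that $(v_j+v_k)/2>v_l$ for all $l\ne j,k$. Define residuals $E$ and $E_j$ by
$$
G=\sum_{j<k}G^{jk}\chi_{jk}+E,\qquad P_j-p_j=\sum_{k\ne j}(P_j^{jk}-p_j^{jk})\chi_{jk}+E_j. \tag{A.8}
$$

Let $f_{jk}(y;u)$ be the density of $v_j-v_k$ on the event $\chi_{jk}=1$. In the linear coordinates $y$ and $(v_j+v_k)/2-v_l$, $l\ne j,k$, it is an integral of $f$ over a fixed orthant. It is therefore smooth with bounded derivatives, and $f_{jk}(0;u)=q_{jk}(u)$.

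We first treat the surplus term. We have $G^{jk}=\mathbb E(y-T)_+-y_+$, where the expectation is over $(L,Z)$. Indeed, both sides are Lipschitz, vanish for very negative $y$, and have derivative $\Pr(T<y)-\mathbf 1\{y>0\}$ almost everywhere. Since $G^{jk}$ also vanishes for large $y$, we have $\mathbb ET=0$. Adding $\mathbb E[T]\mathbf 1\{y>0\}$ to $G^{jk}$ and using (A.6) gives
$$
\int G^{jk}f_{jk}\,dy=\mathbb E\int_0^T(T-y)f_{jk}(y;u)\,dy=\frac{q_{jk}D_{jk}(b)^2}{24\lambda^2}+O^*(s^6).
$$

For the state-dependent term, (A.3) gives
$$
\int\big(P^{jk}_j-\mathbf 1\{y>0\}\big)f_{jk}\,dy
=-q_{jk}\mathbb E[T\mid z]-\tfrac12\partial_yf_{jk}(0;u)\,\mathbb E[T^2\mid z]+O^*(s^6).
$$
Subtracting the mean over $Z$ and using (A.6), we obtain
$$
\int\big(P^{jk}_j-p_j^{jk}\big)f_{jk}\,dy=\frac{q_{jk}D_{jk}(b)(z_j-z_k)b}{6\lambda^2}+O^*(s^5).
$$
The pairwise terms thus contribute $(A_3+A_4)/\lambda^2+O^*(s^5)$ to (A.7).

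### A.4 Three or more alternatives

It remains to show that the contributions of $E$ and $E_j$ satisfy (3.3). Fix two parameter points with $t=|b|\ge|\tilde b|$ and $t>0$.

At both points, the residuals vanish outside $\mathcal N_3$. There, (A.1) reduces the full problem to the problem for the best two alternatives, whose indicator $\chi$ equals one. Consider any other pair. If its known payoffs differ by more than $h$, its terms in (A.8) vanish by (A.1). Otherwise both payoffs are more than $h$ below the best, and its indicator is zero.

Put $\epsilon:=|\Delta b|/t+|\Delta\lambda|$. We claim that, for every $v$ and every submenu,
$$
|\Delta G|\le Ct^2\epsilon,\qquad|\Delta(P_j-p_j)|\le Ce^{C|z|}t\epsilon. \tag{A.9}
$$
By (A.1), we may discard the alternatives more than $h$ below the best in the submenu. After subtracting the best known payoff, write $v=t^2v^\circ$ and $b=tb^\circ$, where $|v^\circ_j|\le C_0$ and $|b^\circ|\le1$. Rescale $\tilde b$ by the same $t$. The objective is
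$$
\lambda\,\mathbb E\ln\sum_jp_j\exp\big((t^2v_j^\circ+tZ_jb^\circ)/\lambda\big).
$$
It vanishes at $t=0$ together with its first derivative in $t$. It therefore equals $t^2Q^\circ$, where $Q^\circ$ is smooth in $(p,t,v^\circ,b^\circ,\lambda)$ on a compact set. Between the two parameter points, $Q^\circ$ and its gradient in $p$ change by at most $C\epsilon$. This proves the first bound in (A.9).

At $t=0$, the second derivative of $Q^\circ$ in a direction $g$ with $\sum_jg_j=0$ is $-\operatorname{Var}(\sum_jg_jZ_jb^\circ)/\lambda$. The first parameter point has $|b^\circ|=1$. By Assumption 2.2, its objective $Q^\circ$ is therefore uniformly strongly concave when $\bar t$ is small. Strong concavity and the optimality of $p$ and $\tilde p$ give
$$
\begin{aligned}
c|p-\tilde p|^2&\le\big(\nabla Q^\circ(p)-\nabla Q^\circ(\tilde p)\big)'(\tilde p-p)\\
&\le\big(\nabla\tilde Q^\circ(\tilde p)-\nabla Q^\circ(\tilde p)\big)'(\tilde p-p)\le C\epsilon|p-\tilde p| .
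\end{aligned}
$$
Hence $|\Delta p|\le C\epsilon$. Now $P_j-p_j$ is $t$ times a smooth function of $(p,t,v^\circ,b^\circ,\lambda)$ whose first derivatives are bounded by $Ce^{C|z|}$. This proves the second bound in (A.9).

By (A.8) and (A.9), $|\Delta E|\le Ct^2\epsilon$ and $|\Delta E_j|\le Ce^{C|z|}t\epsilon$. Place the derivative in (A.7) on $f$ and apply (A.2) with $n=3$. The residual contributions change by at most $Ce^{C|z|}t^5\epsilon$, which is (3.3). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $u=Xa$. Change $(b,\lambda)$ at fixed $a$, and then change $a$. Proposition 3.1 and the bound $|\Delta b|\le C(|\Delta\kappa|+t|\Delta\nu|)$ give
$$
\Delta\Phi=S_1+S_2+O\big(e^{C|Z|}t\rho\big), \tag{B.1}
$$
where
$$
S_1:=A_3(u,Z;\kappa)-A_3(u,Z;\tilde\kappa),\qquad S_2:=\Phi^0(Xa)-\Phi^0(X\tilde a)+\Delta\nu\,A_4(u;\kappa).
$$
The upper bound follows. For the lower bound, note that $\mathbb E[S_1\mid X]=0$, so $S_1$ and $S_2$ are orthogonal. We bound each from below.

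Every positive semidefinite bilinear form satisfies
$$
\big\langle|x|^2x-|y|^2y,\ x-y\big\rangle=\tfrac12(|x|^2+|y|^2)|x-y|^2+\tfrac12(|x|^2-|y|^2)^2. \tag{B.2}
$$
Apply this identity to the form associated with each $D_{jk}$. Grouping the terms of $A_3$ by pairs gives
$$
\mathbb E[(Z\Delta\kappa)'S_1]\ge\frac1{12}\sum_{j<k}\mathbb E[q_{jk}(u)]\,D_{jk}(\kappa)D_{jk}(\Delta\kappa)\ge ct^2|\Delta\kappa|^2.
$$
The last step uses $D_{jk}(\kappa)\ge ct^2$, from Assumption 2.2, and $\sum_jD_{j0}(\Delta\kappa)\ge c|\Delta\kappa|^2$, from Assumption 2.1(iii). By the Cauchy–Schwarz inequality, $\|S_1\|\ge ct^2|\Delta\kappa|$.

Since $H$ is uniformly positive definite on bounded sets, pairing with $X\Delta a$ gives $\|\Phi^0(Xa)-\Phi^0(X\tilde a)\|\ge c|\Delta a|$. For a large constant $C_1$, it follows that
$$
\|S_2\|\ge c\big(|\Delta a|+t^4|\Delta\nu|\big) \tag{B.3}
$$
whenever $|\Delta a|\ge C_1t^4|\Delta\nu|$. This covers known cost.

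Otherwise $|\Delta a|\le Ct^4$, and with $\omega=\kappa/|\kappa|$,
$$
S_2=H(u)X\Delta a+|\kappa|^4\Delta\nu\,A_4(u;\omega)+O(t^4|\Delta a|).
$$
Under Assumption 4.1, the columns of $H(u)X$ and the vector $A_4(u;\omega)$ are linearly independent in $L^2$. By compactness, their Gram matrix is uniformly nonsingular in $(a,\omega)$, so (B.3) holds again.

Thus $\|S_1+S_2\|\ge c\rho$. For small $\bar t$, this dominates the error in (B.1). ∎

### B.2 Proof of Proposition 4.1

We give the argument in a form that also covers Proposition 4.2. Let $(\bar a,\bar\kappa)$ equal $(a,\kappa)$. Alternatively, for scalar $b$, let $(\bar a,\bar\kappa,\nu)$ be smooth coordinates with
$$
a=\bar a+O^*(\bar\kappa^4),\qquad\kappa=\bar\kappa+O^*(\bar\kappa^3). \tag{B.4}
$$
Take $m=3$ for known cost and $m\ge4$ for unknown cost. Put $\rho_m:=|\Delta\bar a|+t^2|\Delta\bar\kappa|+t^m|\Delta\nu|$, and consider the inequalities
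$$
|\Delta\Phi|\le Ce^{C|z|}\rho_m,\qquad\|\Delta\Phi\|\ge c\rho_m. \tag{B.5}
$$
We show that the first implies the lower bounds in (4.1), and that the two together imply order $m$. Parts (i) and (ii) then follow from Lemma 4.1.

Because the CCPs are bounded away from zero, Pinsker's inequality and the $\chi^2$ bound, applied conditionally on $(X,Z)$, show that the Kullback–Leibler divergence per observation is of order $\|\Delta\Phi\|^2$.

**Lower bounds.** If $N\|\Delta\Phi\|^2$ is below a small constant, the two sample distributions are within $1/4$ in total variation. For $r<|\Delta b|/2$, the probabilities of an error larger than $r$ at the two points then sum to at least $3/4$. Hence $\mathcal R_N\ge|\Delta b|/2$ on any set containing both points. This is Le Cam's two-point argument.

Fix an interior point $a$ of $\mathcal A$ and a unit vector $\omega\in\mathcal B$. Let $b=\frac34t\omega$, $\lambda=\min\Lambda$ and $\epsilon=c_1\min\{1,N^{-1/2}t^{-m}\}$, with $c_1$ small. For known cost, obtain $\tilde\theta$ by multiplying $b$ by $1+\epsilon$. For unknown cost, keep $(\bar a,\bar\kappa)$ fixed and raise $\nu$ by $\epsilon$.

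Since $b=\nu\kappa$, (B.4) shows that both points lie in $\Theta_t$ and that $|\Delta b|\asymp t\epsilon$. Also $\rho_m\le Ct^m\epsilon\le Cc_1N^{-1/2}$. This proves the lower bound on $\Theta_t$. Taking $t=\bar tN^{-1/(2m)}$ proves the lower bound on $\Theta$.

For part (iii), choose $(a,\omega,g)$ at which Assumption 4.1 fails. Keep $\kappa$ fixed and set $\Delta a=-|\kappa|^4\Delta\nu\,g$. Then $S_1=0$ and the linear part of $S_2$ vanishes, so (B.1) gives $\|\Delta\Phi\|\le Ct^5|\Delta\nu|$. The same argument applies with $m=5$.

**Upper bounds.** Define $\Psi(\theta):=(\bar a,\ |\bar\kappa|^2\bar\kappa,\ |\bar\kappa|^m\nu)$. By (B.2), the change in the second component has norm of order $t^2|\Delta\bar\kappa|$. The change in the third is $|\bar\kappa|^m\Delta\nu+O(t^{m-1}|\Delta\bar\kappa|)$. Hence $|\Delta\Psi|\asymp\rho_m$. By (B.5), the log-likelihood contributions satisfy
$$
|\ell_\theta-\ell_{\tilde\theta}|\le Ce^{C|Z|}|\Delta\Psi|,\qquad\mathbb E_\theta[\ell_\theta-\ell_{\tilde\theta}]\ge c|\Delta\Psi|^2 .
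$$

Let $\mathbb G_N$ be the empirical process under the true value $\theta$. For a class that is Lipschitz in a Euclidean parameter, the bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$
\mathbb E_\theta\sup_{|\Delta\Psi|\le r}|\mathbb G_N(\ell_{\tilde\theta}-\ell_\theta)|\le Cr .
$$
The constant depends only on the dimension and on the $L^2$ norm of the Lipschitz coefficient, so it is uniform in $\theta$.

If the MLE has $2^nK<\sqrt N|\Delta\Psi|\le2^{n+1}K$, the supremum with $r=2^{n+1}K/\sqrt N$ is at least $c4^nK^2/\sqrt N$. By Markov's inequality, this event has probability at most $C2^{-n}/K$. Summing over $n\ge0$ yields
$$
\sup_{\theta\in\Theta}\Pr\nolimits_\theta\big(\sqrt N\,|\Psi(\hat\theta_N)-\Psi(\theta)|>K\big)\le C/K. \tag{B.6}
$$

Finally, with $t=\max\{|b|,|\hat b_N|\}$,
$$
|\Delta b|\le C\big(|\Delta\bar\kappa|+t|\Delta\nu|\big)\le Ct^{1-m}\rho_m .
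$$
Since $t\ge|b|$ and $t\ge|\Delta b|/2$, we obtain $|\Delta b|\le C\min\{\rho_m^{1/m},\,|b|^{1-m}\rho_m\}$. With (B.6), this proves (4.2). The estimator $\hat b=0$ has error at most $t$ on $\Theta_t$, which completes the upper bounds in (4.1). ∎

### B.3 Proof of Proposition 4.2

**Gumbel tastes.** Suppose Assumption 4.1 fails at $(a,\omega,g)$. By continuity and Assumption 4.2, $H(u)^{-1}A_4(u;\omega)$ is then affine in $u$ on an open subset of $\mathbb R^J$.

By the chain rule, this vector is the gradient, evaluated at $p=\Phi^0(u)$, of the quadratic
$$
(p_1,\ldots,p_J)\mapsto\frac1{24}\sum_{j<k}D_{jk}(\omega)^2p_jp_k,\qquad p_0=1-\sum_{j\ge1}p_j .
$$
It is bounded and real analytic in $u$. Being affine on an open set, it is affine everywhere and hence constant. But $\Phi^0$ ranges over the open simplex, and the second derivative of the quadratic in $p_j$ is $-D_{j0}(\omega)^2/12\ne0$. This contradiction verifies Assumption 4.1, and part (i) follows from Proposition 4.1.

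**Non-Gaussian binary tastes.** For $J=1$, we have $H(u)=q_{10}(u)=f(-u)$. If Assumption 4.1 fails, the same reasoning makes $(\ln f)'$ affine on an interval, and by analyticity on $\mathbb R$. An integrable $f$ with this property is Gaussian. Every other analytic density therefore gives order $4$.

**Gaussian binary tastes.** By shifting the intercept, rescaling payoffs together with $\lambda$, and rescaling $Z$, we may assume $\varepsilon_0\sim\mathcal N(0,1)$ and $\mathbb EZ^2=1$. Take $\omega=1$ and $s=b$, so that $\zeta=z$, $\lambda=\nu^{3/2}$ and $\eta=\kappa\nu^{-1/2}$. Let $F$ be the standard normal distribution function. By (A.3), $\Phi=\mathbb E[F(u-T)\mid z]$.

Let $K_1,K_2,K_3$ be the first three cumulants of $T$ given $z$. The conditional distribution of $T/\lambda$ depends on the parameters only through $\eta$. By (A.5) and parity, there are polynomials $\varphi_5,\varphi_6,\varphi_7$, free of the parameters, such that
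$$
\begin{aligned}
K_1&=-\kappa^3z/6+\kappa^5\nu^{-1}\varphi_5(z)+\kappa^7\nu^{-2}\varphi_7(z)+O^*(\kappa^9),\\
K_2&=\kappa^4\nu/12+\kappa^6\varphi_6(z)+O^*(\kappa^8),\\
K_3&=\kappa^7\nu\,(z-\mu_3)/60+O^*(\kappa^9).
\end{aligned}
$$
The coefficient in $K_3$ is $3(\mu_3-z)\operatorname{Cov}\big((U-\frac12)^2,U(1-U)\big)$, and this covariance equals $-\operatorname{Var}(U(1-U))=-1/180$.

To find $\varphi_5$, expand each term of (A.4), evaluated at $w=\sigma(L-\eta z)$, in powers of $\eta z$. We have $\mathbb E\sigma'''(L)=\frac16-\frac6{30}=-\frac1{30}$. The $\eta^2$ term therefore contributes $z^3/180$, and the $\eta^3$ term contributes $-\mu_3z^2/60$. The $\eta^4$ and $\eta^5$ terms contribute an affine function of $z$. Thus
$$
\varphi_5(z)=\frac{z^3-3\mu_3z^2}{180}+\text{an affine function of }z .
$$
Write $\varphi_5(z)=l_0+l_1z+\varphi^\perp(z)$, with $\varphi^\perp(Z)$ orthogonal to $1$ and $Z$. Then $\varphi^\perp(Z)=0$ almost surely if and only if the support of $Z$ lies among the roots of a cubic whose roots sum to $3\mu_3$. This holds exactly when the prior is exceptional.

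Since $T=O^*(\kappa^2)$, expanding $F$ around $u-K_1$ gives
$$
\Phi=F\Big(\frac{u-K_1}{\sqrt{1+K_2}}\Big)-\frac{K_3}6F'''(u)+O^*(\kappa^8).
$$
The index $I:=F^{-1}(\Phi)$ therefore satisfies
$$
I=(u-K_1)\Big(1-\frac{K_2}2\Big)-\frac{K_3}6(u^2-1)+O^*(\kappa^8).
$$

Let $\iota$ select the intercept, so that $X\iota=1$, and define
$$
\bar a:=\Big(1-\frac{\kappa^4\nu}{24}\Big)a-\frac{l_0\kappa^5}{\nu}\iota,\qquad
\bar\kappa:=\kappa\Big(1-\frac{6l_1\kappa^2}{\nu}\Big)^{1/3}.
$$
For small $\bar t$, this is a smooth change of coordinates that satisfies (B.4). Substitution gives
$$
I=X\bar a+\frac{\bar\kappa^3z}6-\frac{\bar\kappa^5}{\nu}\varphi^\perp(z)-\frac{\bar\kappa^6}2\varphi_6(z)X\bar a
-\bar\kappa^7\Big[\frac{\nu(z-\mu_3)(X\bar a)^2}{360}+\psi(z,\nu)\Big]+O^*(\bar\kappa^8), \tag{B.7}
$$
where $\psi$ is a polynomial in $z$ with coefficients smooth in $\nu$. The CCPs are bounded away from zero and one, so $|\Delta\Phi|\asymp|\Delta I|$. It suffices to verify (B.5) for $I$.

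Suppose first that the prior is not exceptional. By (B.7),
$$
\Delta I=X\Delta\bar a+\tfrac16\Delta(\bar\kappa^3)Z-\bar\kappa^5\Delta(\nu^{-1})\varphi^\perp(Z)+O\big(e^{C|Z|}t\rho_5\big).
$$
The three leading terms are mutually orthogonal. Their norms are of orders $|\Delta\bar a|$, $t^2|\Delta\bar\kappa|$ and $t^5|\Delta\nu|$. Hence (B.5) holds with $m=5$.

Suppose next that the prior is exceptional. The fifth-order term in (B.7) vanishes, and the sixth-order term is free of $\nu$. Therefore $\Delta I=S+O(e^{C|Z|}t\rho_7)$, where
$$
S:=X\Delta\bar a+\tfrac16\Delta(\bar\kappa^3)Z-\bar\kappa^7\Big[\frac{\Delta\nu\,(Z-\mu_3)(X\bar a)^2}{360}+\psi(Z,\nu)-\psi(Z,\tilde\nu)\Big].
$$
This gives the first inequality in (B.5).

For the second, the variable $Z\{(X\bar a)^2-\mathbb E(X\bar a)^2\}$ is orthogonal to every square-integrable function of $X$ alone or of $Z$ alone. Its inner product with $S$ is thus $-\bar\kappa^7\Delta\nu\operatorname{Var}((X\bar a)^2)/360$. By Assumption 4.2 and compactness, this variance is bounded away from zero on a neighborhood of $\mathcal A$. It follows that $t^7|\Delta\nu|\le C\|S\|$.

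The last term of $S$ then has norm at most $C\|S\|$, and so does the sum of the first two. Those two terms are orthogonal, which gives $|\Delta\bar a|+t^2|\Delta\bar\kappa|\le C\|S\|$. Hence (B.5) holds with $m=7$. In both cases, Section B.2 completes the proof. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 5.1

By Lemma 4.1, the sample distributions at $(a,b_N)$ and $(a,0)$ are within $C\sqrt N|b_N|^3\to0$ in total variation. We may therefore work under $(a,0)$.

For $J=1$, (A.3) gives $\Phi=\mathbb E[\Phi^0(u-T)\mid z]$. By (A.6), the log-likelihood contribution is smooth and equals its value at $b=0$ plus $O^*(b^3)$. With $L_N$ denoting the average log likelihood, define
$$
\mathbb L_N(g,\tau):=N\big[L_N(a+N^{-1/2}g,\ N^{-1/6}\tau)-L_N(a,0)\big].
$$
Expand $L_N$ at $(a,0)$ through total degree six. The remainder in $\mathbb L_N$ and its first two derivatives are $O_p(N^{-1/6})$, uniformly on compact sets.

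A monomial of degree $n_1$ in $g$ and $n_2$ in $\tau$ carries the factor $N^{1-(3n_1+n_2)/6}$. Its coefficient is a sample mean, which differs from its expectation by $O_p(N^{-1/2})$. The coefficients with $n_2\in\{1,2\}$ vanish identically. Sampling error therefore survives in the limit only for the monomials $g$ and $\tau^3$.

Relative to $(a,0)$, the expected log likelihood is
$$
-\frac12\,\mathbb E\frac{(\Delta\Phi)^2}{\Phi^0(1-\Phi^0)}+O\big(\mathbb E|\Delta\Phi|^3\big).
$$
By Proposition 3.1,
$$
\Delta\Phi=N^{-1/2}q_{10}(Xa)\Big(Xg+\frac{\tau^3Z\,\mathbb EZ^2}{6\lambda^2}\Big)+O\big(N^{-2/3}e^{C|Z|}\big).
$$
Hence $\mathbb E\,\mathbb L_N\to-\frac12g'\mathcal I_ag-\frac12\mathcal I_b\tau^6$, with $\mathcal I_a$ positive definite and $\mathcal I_b>0$. There is no cross term because $Z$ has mean zero and is independent of $X$. In particular, all expected coefficients with $3n_1+n_2<6$ vanish. It follows that
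$$
\mathbb L_N(g,\tau)=g'S_a-\tfrac12g'\mathcal I_ag+\tau^3S_b-\tfrac12\mathcal I_b\tau^6+o_p(1),
$$
uniformly on compact sets and together with two derivatives. Here $S_a$ and $S_b$ are the normalized scores for $a$ and $b^3$. They are $O_p(1)$, and $S_b\xrightarrow{d}\mathcal N(0,\mathcal I_b)$.

By (B.6), the maximizer $(\hat g,\hat\tau)$ is $O_p(1)$, so $\hat\tau^3=S_b/\mathcal I_b+o_p(1)$. The limit of $\hat\tau$ is nonzero almost surely. The Hessian at the maximizer is asymptotically block diagonal, with last entry
$$
6\hat\tau S_b-15\mathcal I_b\hat\tau^4+o_p(1)=-9\mathcal I_b\hat\tau^4+o_p(1).
$$
Thus $N^{1/6}\widehat{\mathrm{SE}}=(3\sqrt{\mathcal I_b}\,\hat\tau^2)^{-1}+o_p(1)$. Since $N^{1/6}b_N\to0$,
$$
\frac{\hat b_N-b_N}{\widehat{\mathrm{SE}}}=3\sqrt{\mathcal I_b}\,\hat\tau^3+o_p(1)=\frac{3S_b}{\sqrt{\mathcal I_b}}+o_p(1)\xrightarrow{d}\mathcal N(0,9).\qquad∎
$$

### C.2 Proof of Proposition 5.2

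For part (i), compute the MLE with the cost fixed at $\lambda$, and reject NI when $|\hat b_N|>t_N/2$. By (4.2) with $m=3$, the estimation error is $O_p(N^{-1/6})=o_p(t_N)$ under both hypotheses, uniformly in $a$.

For part (ii), equality of the $D_{jk}$ and (3.1) give $A_3(u,z;b_N)/\lambda^2=H(u)zb_N^{\mathrm{PI}}$. The second derivatives of $\Phi^0$ are bounded, so
$$
\Phi^0(u+zb_N^{\mathrm{PI}})=\Phi^0(u)+A_3(u,z;b_N)/\lambda^2+O(t_N^6|z|^2).
$$
By Proposition 3.1, the PI and RI–ARUM CCPs differ by at most $Ct_N^4$ in $L^2$. The RI–ARUM CCPs are bounded away from zero. The Kullback–Leibler divergence of the PI sample from the RI–ARUM sample is therefore at most $CNt_N^8\to0$, and Pinsker's inequality gives the result. ∎
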